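\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cvgas}{\overset{\textnormal{a.s.}}{\longrightarrow}}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\keywords{RCAR process, Correlated coefficients, Estimating functions, Martingale approximation, Asymptotic normality.}

\begin{document}

\title[Autoregression with correlated coefficients]{A short proof of asymptotic normality for an autoregression with correlated random coefficients}
\author{Claude}
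\date{Autonomous unpublished manuscript}

\begin{abstract}
Pro\"ia and Soltane studied the first-order autoregression whose coefficient is a moving average of order one. They showed that the usual estimator is asymptotically normal around a biased value, and that a Yule--Walker correction is consistent and asymptotically normal. We give a short proof of both theorems, with no added hypothesis and with explicit covariances. It rests on two quadratic forms in three consecutive observations whose conditional means, two steps ahead, are zero. This one property gives the bias, the correction and the joint central limit theorem. It also gives a test for correlation in the coefficients that needs no model for the fourth moments of the noises.
\end{abstract}

\maketitle

\noindent\textbf{Notations and conventions.} We write $\rho(A)$ for the spectral radius of a matrix $A$, $A^{-T}$ for the transpose of its inverse and $\Vert\cdot\Vert_q$ for the norm of $L^q$. An empty product equals $1$. A statistic is set to $0$ when its denominator vanishes. Almost surely, this will happen for finitely many sample sizes only.

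\section{Introduction and Motivations}
\label{SecIntro}

In the random coefficient autoregressions of And\v{e}l \cite{Andel} and of Nicholls and Quinn \cite{NQ}, the coefficients are independent over time. The least squares score is then a martingale, and its limit theory is short. A simple way to make the coefficients dependent is to set, for $t\in\dZ$,
\begin{equation}
\label{Model}
X_t=\theta_t X_{t-1}+\veps_t,\qquad \theta_t=\theta+\alpha\,\eta_{t-1}+\eta_t,
\end{equation}
where $(\veps_t)$ and $(\eta_t)$ are independent noises. Stationarity for models of this kind was studied by Koubkov\'a \cite{Koubkova}, Brandt \cite{Brandt}, Pourahmadi \cite{Pourahmadi} and Tj{\o}stheim \cite{Tjostheim}. Pro\"ia and Soltane \cite{PS} developed the inference for \eqref{Model}. Their main result, Thm.~4.1 of \cite{PS}, is the joint asymptotic normality of two estimators, one for the mean of $(\theta_t)$ and one for its lag-one covariance. It builds on their Thm.~3.2, which gives the limit and the fluctuations of the usual estimator of $\theta$. These are the two theorems that we prove again.

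The proof in \cite{PS} obtains fourth moments from three lemmas on products of coefficients and from an expansion of the fourth power of a series. It then introduces seven martingales, computes their brackets and checks Lindeberg's condition. The estimators are tied to these martingales by two long expansions, whose details are omitted. The only other proof known to us is in the later note \cite{PS2}, which treats the usual estimator in any order. It uses similar expansions and an additional decomposition of $\sum X_t^2$. It also assumes that the moments of the process are finite, excludes further parameter values and does not evaluate the limiting covariance.

Our argument starts from the observations. Let $\gamma$ be the lag-one covariance of $(\theta_t)$ and put
\begin{equation}
\label{Defg}
g_t=\begin{pmatrix}
X_{t-1}\,(X_t-\theta X_{t-1}-2\gamma X_{t-2})\\
X_{t-2}\,(X_t-\theta X_{t-1}-\gamma X_{t-2})
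\end{pmatrix}.
\end{equation}
An integration by parts shows that $g_t$ is centered given the past up to time $t-2$. Hence $\sum g_t$ is a martingale up to two boundary terms, and nothing has to be expanded to see it. Since $g_t$ is quadratic in the observations, the only moment needed is $\dE[X_0^4]$, which the triangle inequality bounds. Since $g_t$ is affine in $(\theta,\gamma)$, both theorems follow by inverting a $2\times2$ matrix.

The tools are classical. The correction that produces a martingale is Gordin's \cite{Gordin}, and its use for estimating equations follows Hansen \cite{Hansen82,Hansen85}. The integration by parts is Stein's identity \cite{Stein}, restricted to quadratic polynomials so that normality is not required. Bounding a random recurrence by Minkowski's inequality is standard, see \textit{e.g.} \cite{Vervaat}. The moment recursion \eqref{Prod} below is from \cite{PS}. Summed forms of the two relations in \eqref{Defg}, obtained by expansion, appear in Sec.~5 of \cite{PS} and in Lem.~A.2 of \cite{PS2}. Our contribution is the direct route through \eqref{Defg}. No result of \cite{PS} or \cite{PS2} is assumed.

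Section \ref{SecStat} states the moment bound and the property of $g_t$. Sections \ref{SecUsual} and \ref{SecTest} state the two limit theorems and the test. All proofs are in Section \ref{SecProofs}, and the Appendix writes the covariances in terms of the parameters.

Let $\sigma_a=\dE[\veps_0^a]$ and $\tau_a=\dE[\eta_0^a]$, so that $\gamma=\alpha\tau_2$. Define
\begin{equation}
\label{Defm}
m_q(a,b)=\binom{q}{b}\,\alpha^b\,\dE\big[\eta_0^a(\theta+\eta_0)^{q-b}\big]
\qquad\text{and}\qquad
A_q=\big(m_q(a,b)\big)_{0\leq a,b\leq q}.
\end{equation}
The matrices $A_2$ and $A_4$ are those called $M$ and $H$ in \cite{PS}. We use the following hypotheses.
\begin{itemize}
\item[(H$_1$)] Each of $(\veps_t)$ and $(\eta_t)$ is i.i.d., and the two sequences are independent.
\item[(H$_2$)] The odd moments of $\veps_0$ and $\eta_0$ vanish whenever they exist.
\item[(H$_3$)] $0<\sigma_2<\infty$, $\tau_2>0$, $\tau_4<\infty$ and $\rho(A_2)<1$.
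\item[(H$_4$)] $\sigma_4<\infty$, $\tau_8<\infty$ and $\rho(A_4)<1$.
\end{itemize}

\begin{rem}
These are the hypotheses of \cite{PS}, without two logarithmic moment conditions that we do not need. Outside the Appendix, (H$_2$) is used only through $\sigma_1=\tau_1=\tau_3=0$.
\end{rem}

\section{Stationarity and Estimating functions}
\label{SecStat}

Let $\cF_t=\sigma((\veps_s,\eta_s),\,s\leq t)$ and $P_{t,k}=\theta_t\,\theta_{t-1}\cdots\theta_{t-k+1}$.

\begin{thm}
\label{ThmMom}
Under (H$_1$)--(H$_3$), the series
\begin{equation}
\label{Series}
X_t=\sum_{k=0}^{\infty}P_{t,k}\,\veps_{t-k}
\end{equation}
converges almost surely and in $L^2$, and it is the unique strictly stationary solution of \eqref{Model}. This solution is adapted, ergodic and centered, with $\lambda_0=\dE[X_0^2]\geq\sigma_2$. If (H$_4$) also holds, then $\dE[X_0^4]<\infty$.
\end{thm}
\begin{proof}
See Section \ref{ProofMom}.
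\end{proof}

From now on, $(X_t)$ is this solution. We denote its first two autocorrelations by $\theta^*$ and $\vartheta^*$, and we set
\[
r=\begin{pmatrix}\theta^*\\ \vartheta^*\end{pmatrix},\qquad
\beta=\begin{pmatrix}\theta\\ \gamma\end{pmatrix},\qquad
C=\begin{pmatrix}1-2\gamma&0\\ -\theta&1\end{pmatrix}.
\]

\begin{thm}
\label{ThmKey}
Under (H$_1$)--(H$_3$), for all $t\in\dZ$,
\begin{equation}
\label{Key}
\dE[g_t\,\vert\,\cF_{t-2}]=0.
\end{equation}
Moreover $Cr=\beta$ and $2\gamma\neq1$, so that
\[
\theta^*=\frac{\theta}{1-2\gamma}\qquad\text{and}\qquad\vartheta^*=\theta\,\theta^*+\gamma.
\]
\end{thm}
\begin{proof}
See Section \ref{ProofKey}.
\end{proof}

Under (H$_4$), every limiting covariance below will be read from the $2\times2$ matrix
\begin{equation}
\label{DefGamma}
\Gamma=\dE\big[g_0\,g_0^T+g_0\,g_1^T+g_1\,g_0^T\big].
\end{equation}
It is evaluated in \eqref{GammaExpl}.

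\section{Usual estimation}
\label{SecUsual}

Given $X_0,\ldots,X_n$, let $S_n=\sum_{t=0}^nX_t^2$ and
\[
\wh\theta_n=\frac{1}{S_{n-1}}\sum_{t=1}^nX_{t-1}X_t,\qquad
\wh\vartheta_n=\frac{1}{S_{n-2}}\sum_{t=2}^nX_{t-2}X_t,\qquad
\wh r_n=\begin{pmatrix}\wh\theta_n\\ \wh\vartheta_n\end{pmatrix}.
\]
The usual estimator of $\theta$ is $\wh\theta_n$. The next statement contains Thm.~3.2 of \cite{PS}.

\begin{thm}
\label{ThmUsual}
Under (H$_1$)--(H$_3$), $\wh r_n\to r$ almost surely. If (H$_4$) also holds, then
\begin{equation}
\label{CltUsual}
\sqrt n\,(\wh r_n-r)\cvgl\cN(0,\Sigma),\qquad \Sigma=\lambda_0^{-2}\,C^{-1}\,\Gamma\,C^{-T}.
\end{equation}
In particular,
\[
\sqrt n\,\Big(\wh\theta_n-\frac{\theta}{1-2\alpha\tau_2}\Big)\cvgl\cN(0,\omega^2),\qquad
\omega^2=\frac{\Gamma_{11}}{\lambda_0^2\,(1-2\alpha\tau_2)^2}.
\]
\end{thm}
\begin{proof}
See Section \ref{ProofUsual}.
\end{proof}

\begin{rem}
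For $\alpha=0$, the first component of $g_t$ is the martingale difference $X_{t-1}(\eta_tX_{t-1}+\veps_t)$. We recover the classical value $\omega^2=(\sigma_2\lambda_0+\tau_2\,\dE[X_0^4])/\lambda_0^2$, see \cite{NQ}.
\end{rem}

\section{Consistent estimation and Test for correlation}
\label{SecTest}

The corrected estimators of \cite{PS} are $\wt\beta_n=(\wt\theta_n,\wt\gamma_n)^T=f(\wh\theta_n,\wh\vartheta_n)$ where, for $2x^2\neq1$,
\[
f(x,y)=\frac{1}{1-2x^2}\begin{pmatrix}(1-2y)\,x\\ y-x^2\end{pmatrix}
=B(x)^{-1}\begin{pmatrix}x\\ y\end{pmatrix},
\qquad B(x)=\begin{pmatrix}1&2x\\ x&1\end{pmatrix}.
\]
The following is Thm.~4.1 of \cite{PS}, where the condition $2(\theta^*)^2\neq1$ is also assumed.

\begin{thm}
\label{ThmMain}
Suppose that $2(\theta^*)^2\neq1$. Under (H$_1$)--(H$_3$), $\wt\beta_n\to\beta$ almost surely. If (H$_4$) also holds, then
\begin{equation}
\label{CltMain}
\sqrt n\begin{pmatrix}\wt\theta_n-\theta\\ \wt\gamma_n-\gamma\end{pmatrix}\cvgl\cN(0,\Psi),
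\qquad \Psi=\lambda_0^{-2}\,B(\theta^*)^{-1}\,\Gamma\,B(\theta^*)^{-T}.
\end{equation}
Equivalently, $\Psi=J\,\Sigma\,J^T$, where $J$ is the Jacobian matrix of $f$ at $(\theta^*,\vartheta^*)$.
\end{thm}
\begin{proof}
See Section \ref{ProofMain}.
\end{proof}

To test $\cH_0:\alpha=0$ against $\cH_1:\alpha\neq0$, Pro\"ia and Soltane divide $n\wt\gamma_n^{\,2}$ by an estimate of $\psi^0$, the value of $\Psi_{22}$ under $\cH_0$. They assume that $\psi^0\neq0$, and that $\sigma_4$ and $\tau_4$ are known functions of $\sigma_2$ and $\tau_2$. Because $\Gamma$ is a moment of the observations, we can instead studentize in the manner of White \cite{White}. Put
\[
s_n=\frac1n\sum_{t=2}^n(X_{t-2}-\wh\theta_nX_{t-1})^2(X_t-\wh\theta_nX_{t-1})^2,
\qquad
Q_n=\frac{S_{n-1}^2\,(\wh\vartheta_n-\wh\theta_n^{\,2})^2}{n\,s_n}.
\]

\begin{cor}
\label{CorTest}
Suppose that (H$_1$)--(H$_4$) hold. Under $\cH_0$, $Q_n\cvgl\chi_1^2$. If $2(\theta^*)^2\neq1$, then $\psi^0>0$ under $\cH_0$, and $Q_n\to\infty$ almost surely under $\cH_1$.
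\end{cor}
\begin{proof}
See Section \ref{ProofTest}.
\end{proof}

\section{Proofs of the main results}
\label{SecProofs}

Besides the ergodic theorem and Slutsky's lemma, we use Billingsley's central limit theorem \cite{Billingsley}: \emph{if $(D_t)$ is a strictly stationary, ergodic and square-integrable sequence of martingale differences, then $n^{-1/2}\sum_{t=1}^nD_t$ converges in distribution to $\cN(0,\dE[D_1D_1^T])$.} The vector form follows from the scalar one by the Cram\'er--Wold device.

\subsection{Proof of Theorem \ref{ThmMom}}
\label{ProofMom}
Take $q=2$, or $q=4$ when (H$_4$) holds, and let $v_q(x)=(1,x,\ldots,x^q)^T$. The binomial formula applied to $\theta_t=\alpha\eta_{t-1}+(\theta+\eta_t)$ gives
\[
\dE[v_q(\eta_t)\,\theta_t^q\,\vert\,\cF_{t-1}]=A_q\,v_q(\eta_{t-1}).
\]
Conditioning $k$ times, we get
\begin{equation}
\label{Prod}
\dE[v_q(\eta_t)\,P_{t,k}^q]=A_q^k\;\dE[v_q(\eta_0)].
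\end{equation}
All terms are integrable, because each $\eta_s$ appears with degree at most $2q$. Since $q$ is even and $\rho(A_q)<1$, the first coordinate of \eqref{Prod} shows that $\Vert P_{t,k}\Vert_q$ decays geometrically in $k$. By independence,
\[
\sum_{k=0}^\infty\Vert P_{t,k}\,\veps_{t-k}\Vert_q=\Vert\veps_0\Vert_q\sum_{k=0}^\infty\Vert P_{t,k}\Vert_q<\infty.
\]
So \eqref{Series} converges absolutely, almost surely and in $L^q$. Its sum is centered and solves \eqref{Model}. It is a fixed measurable function of the i.i.d.\ sequence $(\veps_{t-k},\eta_{t-k})_{k\geq0}$, hence adapted, strictly stationary and ergodic. As $\veps_t$ is independent of $\theta_tX_{t-1}$, we have $\lambda_0\geq\sigma_2$. Finally, any strictly stationary solution $(X_t')$ satisfies $X_t'-X_t=P_{t,k}(X'_{t-k}-X_{t-k})$, which tends to $0$ in probability as $k\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmKey}}
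\label{ProofKey}
Every polynomial $\varphi$ of degree at most two satisfies
\begin{equation}
\label{Ibp}
\dE[\eta_t\,\varphi(\eta_t)-\tau_2\,\varphi'(\eta_t)]=0,
\end{equation}
as one checks on $1$, $x$ and $x^2$ using $\tau_1=\tau_3=0$. Substituting $\dE[X_{t+1}\,\vert\,\cF_t]=(\theta+\alpha\eta_t)X_t$ in \eqref{Defg} gives
\begin{equation}
\label{Defh}
h_t:=\dE[g_{t+1}\,\vert\,\cF_t]=\alpha\begin{pmatrix}
\eta_t\,X_t^2-2\tau_2\,X_{t-1}X_t\\
\eta_t\,X_{t-1}X_t-\tau_2\,X_{t-1}^2
\end{pmatrix}.
\end{equation}
Now condition on $\cF_{t-1}$ and $\veps_t$, which are jointly independent of $\eta_t$. Then $X_t$ is an affine function of $\eta_t$ with slope $X_{t-1}$. The two entries in \eqref{Defh} are therefore of the form $\eta_t\varphi(\eta_t)-\tau_2\varphi'(\eta_t)$, with $\varphi(\eta_t)=X_t^2$ and $\varphi(\eta_t)=X_{t-1}X_t$ respectively. By \eqref{Ibp}, $\dE[h_t\,\vert\,\cF_{t-1}]=0$, which is \eqref{Key}.

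Taking expectations in \eqref{Defg}, we get $0=\dE[g_t]=\lambda_0\,(Cr-\beta)$. If $2\gamma=1$, the first coordinate of this equation forces $\theta=0$. The middle row $(2\theta\tau_2,\,2\gamma,\,0)$ of $A_2$ is then $(0,1,0)$, so $1$ is an eigenvalue of $A_2$, contrary to (H$_3$). \hfill$\square$

\subsection{Proof of Theorem \ref{ThmUsual}}
\label{ProofUsual}
By the ergodic theorem, $S_n/n\to\lambda_0>0$ and $\wh r_n\to r$ almost surely. Under (H$_4$) we have $X_t\in L^4$, so $g_t$ and $h_t$ are in $L^2$. The sequence
\begin{equation}
\label{DefD}
D_t=(g_t-h_{t-1})+h_t
\end{equation}
is adapted, strictly stationary and ergodic. Both of its summands are centered given $\cF_{t-1}$, the first by definition and the second by \eqref{Key}. Moreover,
\[
\sum_{t=2}^ng_t=\sum_{t=2}^nD_t+h_1-h_n,
\]
and $h_1-h_n$ is bounded in $L^2$. So the two sums, divided by $\sqrt n$, have the same limiting covariance. By \eqref{Key}, $\dE[g_s\,g_t^T]=0$ for $\vert t-s\vert\geq2$, and therefore $\dE[D_1D_1^T]=\Gamma$. Billingsley's theorem now gives
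\begin{equation}
\label{Cltg}
\frac1{\sqrt n}\sum_{t=2}^ng_t\cvgl\cN(0,\Gamma).
\end{equation}
Summing \eqref{Defg} reproduces the sums that define $\wh r_n$, apart from their end terms:
\[
S_{n-1}\,(C\wh r_n-\beta)=\sum_{t=2}^ng_t+
\begin{pmatrix}
X_0X_1-\theta X_0^2-2\gamma X_{n-1}X_n\\
(\wh\vartheta_n-\gamma)X_{n-1}^2-\theta X_{n-1}X_n
\end{pmatrix}.
\]
The last vector is bounded in probability, since $(X_t)$ is stationary and $\wh\vartheta_n$ converges. From \eqref{Cltg} and Slutsky's lemma,
\begin{equation}
\label{Master}
\sqrt n\,(C\wh r_n-\beta)\cvgl\cN(0,\lambda_0^{-2}\,\Gamma).
\end{equation}
As $\beta=Cr$, multiplying by $C^{-1}$ proves \eqref{CltUsual}. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmMain}}
\label{ProofMain}
Almost surely, $B(\wh\theta_n)$ converges to the invertible matrix $B(\theta^*)$. For $n$ large enough we thus have $B(\wh\theta_n)\,\wt\beta_n=\wh r_n$, and
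\[
B(\wh\theta_n)\,(\wt\beta_n-\beta)=
\begin{pmatrix}\wh\theta_n-\theta-2\gamma\,\wh\theta_n\\ \wh\vartheta_n-\theta\,\wh\theta_n-\gamma\end{pmatrix}
=C\wh r_n-\beta.
\]
The right-hand side tends almost surely to $Cr-\beta=0$, which gives the consistency. Under (H$_4$), \eqref{Master} and Slutsky's lemma give \eqref{CltMain}. For the last assertion, differentiate $B(x)f(x,y)=(x,y)^T$ at $(\theta^*,\vartheta^*)$, where $f$ equals $\beta$. This gives $B(\theta^*)\,J=C$. \hfill$\square$

\subsection{Proof of Corollary \ref{CorTest}}
\label{ProofTest}
Expanding $s_n$ in powers of $\wh\theta_n$ and applying the ergodic theorem,
\[
s_n\cvgas s=\dE\big[(X_0-\theta^*X_1)^2(X_2-\theta^*X_1)^2\big].
\]
Integrating over $\veps_2$, then using stationarity and integrating over $\veps_1$,
\begin{equation}
\label{Pos}
s\geq\sigma_2\,\dE[(X_0-\theta^*X_1)^2]=\sigma_2\,\dE[(X_1-\theta^*X_0)^2]\geq\sigma_2^2>0.
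\end{equation}
Under $\cH_0$, we have $\theta^*=\theta$, $h_t=0$ and $D_2=(X_2-\theta X_1)(X_1,X_0)^T$. Hence $(-\theta,1)\,\Gamma\,(-\theta,1)^T=s$. Also $\wh\vartheta_n-\wh\theta_n^{\,2}=(-\wh\theta_n,1)(C\wh r_n-\beta)$, so \eqref{Master} yields
\[
\sqrt n\,(\wh\vartheta_n-\wh\theta_n^{\,2})\cvgl\cN(0,s/\lambda_0^2)
\qquad\text{and}\qquad Q_n\cvgl\chi_1^2.
\]
If $2\theta^2\neq1$, we read from \eqref{CltMain} that
\begin{equation}
\label{Psi0}
\psi^0=\frac{s}{\lambda_0^2\,(1-2\theta^2)^2}>0.
\end{equation}
Under $\cH_1$, Theorem \ref{ThmKey} gives $\vartheta^*-(\theta^*)^2=\gamma\,(1-2(\theta^*)^2)$ with $\gamma\neq0$. If $2(\theta^*)^2\neq1$, then $Q_n/n$ has a positive almost sure limit. \hfill$\square$

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We express $\Gamma$ and $\lambda_0$ through the parameters, under (H$_1$)--(H$_4$). The proofs above do not depend on this calculation. Write
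\[
W=X_{-1},\qquad X=X_0,\qquad Y=(\theta+\alpha\eta_0)X_0,\qquad \eta=\eta_1,\qquad \veps=\veps_1,
\]
so that $X_1=Y+\eta X+\veps$ with $(\eta,\veps)$ independent of $(W,X,Y)$. This relation shows that $Y\in L^4$, and then that $\eta X_1\in L^4$ since $\tau_8<\infty$. All the expectations below are therefore finite. By \eqref{Defh} and \eqref{DefD},
\begin{equation}
\label{DExpl}
D_1=(\eta X+\veps)\begin{pmatrix}X\\ W\end{pmatrix}
+\alpha\begin{pmatrix}\eta X_1^2-2\tau_2XX_1\\ \eta XX_1-\tau_2X^2\end{pmatrix}
=\sum_{j=1}^7e_j\,c_j,
\end{equation}
with the following terms, where $\kappa=1-2\gamma+\alpha\tau_4/\tau_2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|}
\hline
e_j&\dE[e_j^2]&c_j^T\\
\hline
\veps&\sigma_2&(X,\;W)\\
\eta&\tau_2&(\kappa X^2+\alpha Y^2+\alpha\sigma_2,\;XW+\alpha XY)\\
\eta\,\veps&\tau_2\,\sigma_2&(2\alpha Y,\;\alpha X)\\
\eta^2-\tau_2&\tau_4-\tau_2^2&(2\alpha XY,\;\alpha X^2)\\
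(\eta^2-\tau_2)\,\veps&(\tau_4-\tau_2^2)\,\sigma_2&(2\alpha X,\;0)\\
\eta\,(\veps^2-\sigma_2)&\tau_2\,(\sigma_4-\sigma_2^2)&(\alpha,\;0)\\
\eta^3-\tau_4\,\eta/\tau_2&\tau_6-\tau_4^2/\tau_2&(\alpha X^2,\;0)\\
\hline
\end{array}
\]
By (H$_2$), the $e_j$ are distinct products of orthogonal polynomials in $\eta$ and in $\veps$. They are thus orthogonal, and they are independent of the $c_j$. Hence
\begin{equation}
\label{GammaExpl}
\Gamma=\sum_{j=1}^7\dE[e_j^2]\;\dE[c_j\,c_j^T].
\end{equation}
The entries of $\dE[c_jc_j^T]$ are linear combinations of the moments $\dE[\eta_0^aX_{-1}^{p-q}X_0^q]$, with $0\leq a\leq q\leq p$ and $p\in\{0,2,4\}$. The binomial formula applied to $X_0=\theta_0X_{-1}+\veps_0$ gives all of them at once:
\begin{equation}
\label{Mixed}
\dE[\eta_0^aX_{-1}^{p-q}X_0^q]=\sum_{\substack{0\leq i\leq q\\ i\text{ even}}}\binom qi\,\sigma_i\sum_{b=0}^{q-i}m_{q-i}(a,b)\;\dE[\eta_0^bX_0^{p-i}].
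\end{equation}
Apart from moments of the noises, the right-hand side involves only the coordinates of $\Lambda=\dE[v_2(\eta_0)X_0^2]$ and $\Delta=\dE[v_4(\eta_0)X_0^4]$. For $q=p$, \eqref{Mixed} is a linear system in these vectors, whose solution is
\begin{equation}
\label{LamDel}
\begin{aligned}
\Lambda&=\sigma_2\,(I-A_2)^{-1}\,\dE[v_2(\eta_0)],\\
\Delta&=(I-A_4)^{-1}\big(6\,\sigma_2\,G\Lambda+\sigma_4\,\dE[v_4(\eta_0)]\big),
\end{aligned}
\end{equation}
where $G=(m_2(a,b))_{0\leq a\leq4,\,0\leq b\leq2}$. The first coordinate of $\Lambda$ is $\lambda_0$. So \eqref{GammaExpl}--\eqref{LamDel} give $\omega^2$, $\Sigma$ and $\Psi$ as rational functions of $\theta$, $\alpha$, $\sigma_2$, $\sigma_4$, $\tau_2$, $\tau_4$, $\tau_6$ and $\tau_8$.

For $\alpha=0$, with $\delta_0=\dE[X_0^4]$, these formulas reduce to
\begin{gather*}
\lambda_0=\frac{\sigma_2}{1-\theta^2-\tau_2},\qquad
\delta_0=\frac{\sigma_4+6\sigma_2(\theta^2+\tau_2)\lambda_0}{1-\theta^4-6\theta^2\tau_2-\tau_4},\\
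s=(1-\theta^2)(\sigma_2\lambda_0+2\theta^2\tau_2\,\delta_0)+\tau_2\,(1-6\theta^2)(\sigma_2\lambda_0+\tau_2\,\delta_0),
\end{gather*}
and \eqref{Psi0} becomes formula (4.7) of \cite{PS}.

For general $\alpha$, the two components of \eqref{DExpl} are the increments of the martingales written $\Omega_6^T\mathcal{M}_n$ and $\mathcal{L}_n$ in \cite{PS}, so our covariances are the ones computed there. A reader comparing with the arXiv text should correct two misprints in it. The transposes in its formula (4.5) should be placed as in $J\Sigma J^T$, and its constant $\ell_{(5)}$ should be $\alpha^3\tau_2$. Neither affects the value of $\psi^0$ given there.

\end{document}
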